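\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{a4}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem*{example*}{Example}

\renewcommand{\phi}{\varphi}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sign}
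\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On the loss of derivatives in deconvolution by infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\phi$ be the characteristic function of an arbitrary infinitely divisible distribution on $\R^d$. We show that $1/\phi$ is a Fourier multiplier on Besov spaces, with a finite loss of derivatives, exactly when $|\phi|$ has a polynomial lower bound. If $\alpha$ is the critical exponent of such bounds, the infimal loss on $B^s_{p,q}$ is at most $\alpha+|1-2/p|\min(\alpha,d/2)$. For every $\alpha\ge8d$ one distribution attains this bound for all $p$. For $p\in\{1,\infty\}$ the worst loss is $2\alpha-e^{-(1+o(1))d/(2\alpha)}$ as $\alpha\downarrow0$. By contrast, the infimal loss equals $\alpha$ for all $p$ whenever $|\phi(u)|=|u|^{-\alpha+o(1)}$.
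\end{abstract}

\section{Introduction}

The characteristic function of an infinitely divisible distribution (IDD) $\mu$ on $\R^d$ has the L\'evy--Khintchine form
\begin{align*}
\phi(u)&=\F\mu(u)=\int e^{iu\cdot x}\mu(\d x)=e^{-\psi(u)},\\
\psi(u)&=\tfrac12u\cdot\Sigma u-i\gamma\cdot u+\int\big(1-e^{iu\cdot x}+iu\cdot x\one_{\{|x|\le1\}}\big)\nu(\d x),
\end{align*}
with covariance matrix $\Sigma$, drift $\gamma$ and L\'evy measure $\nu$. We ask for which triplets convolution with $\mu$ can be undone at the price of finitely many derivatives, and how many derivatives are needed.

Upper bounds for $|\phi|$ describe how much $\mu$ smooths. They have been studied since \citet{HW}, see \citet{KS}. For exponents of logarithmic growth, \citet{HZ} prove Besov estimates for the resolvent, and \citet{PLQR} show that the semigroup gains regularity gradually. Both papers work with jump densities. Undoing the smoothing requires lower bounds for $|\phi|$. This problem arises in the deconvolution model $Y_i=X_i+\eps_i$ with error law $\mu$, where the decay of $\phi$ governs the rates of estimation \citep{Fan}, and in inference for discretely observed L\'evy processes. Following \citet{NR} and \citet{Trabs}, we say that $1/\phi$ has the \emph{Fourier multiplier property} if, for some \emph{loss} $b>0$, the operator
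\begin{equation}\label{eq:fmp}
T\colon B^{s+b}_{p,q}(\R^d)\to B^s_{p,q}(\R^d),\qquad Tf=\F^{-1}[\F f/\phi],
\end{equation}
is bounded for all $s\in\R$ and $p,q\in[1,\infty]$.

\citet{NR} gave sufficient conditions for this property. The closest earlier result, and the most general one we know, is Theorem~5 of \citet{Trabs}. It concerns $d=1$ and assumes that near the origin the symmetrized L\'evy measure has a density $k_s(x)/x$, where $k_s$ is locally of bounded variation and has finite positive variation. Under this assumption the multiplier property is equivalent to a polynomial lower bound for $|\phi|$, and also to $\Sigma=0$ together with $k_s(0+)<\infty$. Both papers argue through a Mihlin condition.

We remove the regularity assumption, in every dimension, and then study the size of the loss. Put
\[
\alpha:=\limsup_{|u|\to\infty}\frac{-\log|\phi(u)|}{\log|u|},\qquad\theta_p:=|1-2/p|,
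\]
and let $\beta_p$ be the infimum of the admissible losses for a given $p$. Theorem~\ref{thm:main} shows that the multiplier property holds if and only if $\alpha<\infty$, and that then
\begin{equation}\label{eq:intro}
\alpha\le\beta_p\le\alpha+\theta_p\min(\alpha,d/2).
\end{equation}
The proof of this theorem is short. Most of the work goes into the question of whether the excess over $\alpha$ really occurs.

Theorem~\ref{thm:sharp} shows that it does. For every $\alpha\ge8d$ there is an IDD which attains the upper bound in \eqref{eq:intro} for all $p$ at once. For instance, an IDD on the line can satisfy $|\phi(u)|\ge c(1+|u|)^{-8}$ and cost exactly $8\frac12$ derivatives in the H\"older--Zygmund scale. For all $\alpha$, $p$ and $d$ the excess in \eqref{eq:intro} is optimal up to a factor $32$. For $p\in\{1,\infty\}$ and $\alpha>0$ the value $2\alpha$ is never reached, but the worst case is
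\[
2\alpha-e^{-(1+o(1))d/(2\alpha)}\qquad\text{as }\alpha\downarrow0.
\]
We do not determine the exact worst case for fixed $0<\alpha<8d$ and $p\ne2$.

On the other hand, there is no excess for the ordinary smooth errors considered in statistics. By Theorem~\ref{thm:exact} and its corollary, $\beta_p=\alpha$ for all $p$ if $|\phi(u)|=|u|^{-\alpha+o(1)}$, with no hypothesis on the phase or the derivatives of $\phi$. The same holds if $\Sigma=0$ and $\nu$ has a measurable density of order $O(|x|^{-d})$ near the origin. An example shows that the infimum need not be attained in these cases.

Several of our tools are classical. Proposition~\ref{prop:decay} is a version, with exact exponents, of the known comparison of $\sup_{|u|\le R}\Re\psi(u)$ with the concentration function of \citet{Pruitt}, see \citet{GS}. The quantity $\theta_pd/2$ is the familiar loss for symbols whose derivatives have no additional decay \citep{Fefferman}. Here it has to be realized by the reciprocal of an infinitely divisible characteristic function. Our examples are quantitative relatives of the phenomenon of \citet{WP}, see also \citet{Nikolski}, and they use random generators as in \citet{AR}. Proposition~\ref{prop:exp} was suggested by the inequality of \citet{Avez} between entropy and spectral radius. The first step in the proof of Theorem~\ref{thm:exact} is the Hal\'asz--Montgomery large values argument with a pseudorandom majorant, compare \citet{Montgomery} and \citet{Green}.

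\section{Polynomial lower bounds for the characteristic function}

We first fix some notation. Throughout, $|x|=\max_k|x_k|$, $\sinc t=\sin(t)/t$, and $\lesssim$ denotes an inequality up to a constant factor. The Fourier transforms of finite complex measures form a Banach algebra $A$ with norm $\|\F\rho\|_A:=\|\rho\|_{TV}$. We use the same notation on finite abelian groups. Let $\|\F\rho\|_{M_p}$ be the norm of $f\mapsto\rho*f$ on $L^p$. It equals $\|\F\rho\|_A$ for $p\in\{1,\infty\}$. By duality and interpolation, with $1/p+1/p'=1$,
\begin{equation}\label{eq:interp}
\|m\|_\infty=\|m\|_{M_2}\le\|m\|_{M_p}=\|m\|_{M_{p'}}\le\|m\|_A^{\theta_p}\|m\|_\infty^{1-\theta_p}.
\end{equation}

Take a smooth even function from $\R$ to $[0,1]$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\chi$ be its $d$-fold tensor power and $\chi_R:=\chi(\cdot/R)$. The norm $\|\chi_R\|_A$ does not depend on $R$. Since $\nabla\F^{-1}\chi$ is integrable, there is a constant $C_0$ with
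\begin{equation}\label{eq:shift}
\big\|u\mapsto\chi_{2R}(u)(1-e^{iu\cdot x})\big\|_A\le C_0R|x|.
\end{equation}
We also need Bernstein's inequality. If $m\in C_c^\infty(\R^d)$, $t\in(0,\infty)^d$ and $|\partial^{\bj}m|\le Bt^{\bj}$ for all $\bj\in\{0,1\}^d$, then
\begin{equation}\label{eq:bernstein}
\|m\|_A\le C_dB\big(t_1\cdots t_d\vol(\supp m)\big)^{1/2}.
\end{equation}
This follows from the Cauchy--Schwarz inequality with weight $\prod_k(1+x_k^2/t_k^2)$ and Plancherel's identity.

The role of $k_s(0+)$ is taken over by
\[
\kappa:=\limsup_{r\downarrow0}\frac{\bar\nu(r)}{\log(1/r)},\qquad\bar\nu(r):=\nu(\{|x|>r\}).
\]

\begin{prop}\label{prop:decay}
An IDD on $\R^d$ has $\alpha<\infty$ if and only if $\Sigma=0$ and $\kappa<\infty$. In this case $\kappa\le\alpha\le2\kappa$ and
\begin{equation}\label{eq:mass}
\int\min(2,R|x|)\,\nu(\d x)\le(2\kappa+o(1))\log R\qquad\text{as }R\to\infty.
\end{equation}
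\end{prop}

\begin{proof}
We have $\Re\psi(u)=\frac12u\cdot\Sigma u+\int(1-\cos(u\cdot x))\nu(\d x)$, so $\alpha<\infty$ forces $\Sigma=0$. The average of $\cos(u\cdot x)$ over $|u|\le R$ is $\prod_k\sinc(Rx_k)$, which is at most $1/K$ if $|x|>K/R$. Hence
\[
(1-1/K)\,\bar\nu(K/R)\le\sup_{|u|\le R}\Re\psi(u),\qquad K>1.
\]
Letting $R\to\infty$ and then $K\to\infty$ gives $\kappa\le\alpha$.

If $\kappa<\infty$, then \eqref{eq:mass} holds because its left side equals $\int_0^2\bar\nu(t/R)\,\d t$. If also $\Sigma=0$, the bound $1-\cos(u\cdot x)\le\min(2,d|u||x|)$ gives $\alpha\le2\kappa$.
\end{proof}

\begin{example*}
Let $\Sigma=0$, and let $\nu$ give uniformly bounded mass to the shells $\{2^{-j-1}<|x|\le2^{-j}\}$. Then $\alpha<\infty$, however the mass is placed within the shells. This includes $\nu=\sum_{j\ge1}\delta_{2^{-j}}$ and singular continuous measures, neither of which satisfies the assumption of \citet{Trabs}.
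\end{example*}

Suppose that $\alpha<\infty$, so that $\int_{|x|\le1}|x|\nu(\d x)<\infty$ by \eqref{eq:mass}. For any $\delta\in(0,1]$, the drift and the jumps larger than $\delta$ contribute a factor to $\phi$ which is invertible in $A$. Removing this factor affects the estimates below only through constants. We call $\mu$ \emph{reduced} if $\nu$ is concentrated on $\{|x|\le1\}$ and $\psi(u)=\int(1-e^{iu\cdot x})\nu(\d x)$. In that case every derivative of $\psi$ of positive order is bounded, and therefore
\begin{equation}\label{eq:symbol}
|\partial^{\bj}(1/\phi)|\le C_{\bj}/|\phi|,\qquad\bj\in\N_0^d.
\end{equation}

\section{A Fourier multiplier theorem without regularity assumptions}

For every IDD, $\phi$ is the product of a smooth function without zeros and an invertible element of $A$. Thus $\chi_R/\phi\in A$, and we can set
\[
D_p(R):=\|\chi_R/\phi\|_{M_p},\qquad R\ge1.
\]
Let $\Delta_0$ and $\Delta_j$, $j\ge1$, be the multipliers with symbols $\chi$ and $\chi_{2^j}-\chi_{2^{j-1}}$. The norm of $f$ in $B^s_{p,q}$ is the $\ell^q$ norm of $(2^{js}\|\Delta_jf\|_p)_{j\ge0}$, see \citet{Triebel}. On band-limited functions in $L^p$ the operator $T$ is convolution with $\F^{-1}[\chi_R/\phi]$ for large $R$. In general we understand \eqref{eq:fmp} as $Tf=\sum_jT\Delta_jf$, with convergence in the tempered distributions.

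\begin{lem}\label{lem:blocks}
For $b>0$, $s\in\R$ and $p,q\in[1,\infty]$, the map \eqref{eq:fmp} is bounded if and only if $D_p(R)\lesssim R^b$. In particular $\beta_p$ does not depend on $s$ and $q$, and
\[
\beta_p=\limsup_{R\to\infty}\frac{\log D_p(R)}{\log R},\qquad\alpha=\beta_2\le\beta_p=\beta_{p'}.
\]
\end{lem}

\begin{proof}
We have $\|T\Delta_jf\|_p\le D_p(2^{j+1})\|\Delta_jf\|_p$, and the spectrum of $T\Delta_jf$ lies in the $j$th dyadic shell. This gives sufficiency. Conversely, boundedness of \eqref{eq:fmp} implies
\[
2^{js}\|T\Delta_jf\|_p\lesssim\|T\Delta_jf\|_{B^s_{p,q}}\lesssim\|\Delta_jf\|_{B^{s+b}_{p,q}}\lesssim2^{j(s+b)}\|f\|_p,\qquad f\in L^p.
\]
Summing the resulting bounds for $T\Delta_j$ over $2^j\le4R$ gives $D_p(R)\lesssim R^b$. The last assertions follow from \eqref{eq:interp}.
\end{proof}

\begin{thm}\label{thm:main}
For any IDD on $\R^d$ the following conditions are equivalent:
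\begin{enumerate}
\item[(i)] $\Sigma=0$ and $\bar\nu(r)=O(\log(1/r))$ as $r\downarrow0$;
\item[(ii)] $|\phi(u)|\gtrsim(1+|u|)^{-a}$ for some $a>0$;
\item[(iii)] $1/\phi$ has the Fourier multiplier property;
\item[(iv)] the map \eqref{eq:fmp} is bounded for one choice of $b,s,p,q$.
\end{enumerate}
If they hold, then for all $p\in[1,\infty]$
\[
\alpha\le\beta_p\le\alpha+\theta_p\min(2\kappa-\alpha,d/2)\le\alpha+\theta_p\min(\alpha,d/2).
\]
Moreover, for any $a$ as in (ii), the map \eqref{eq:fmp} is bounded with $b=a+\theta_pd/2$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:decay} gives (i)$\Leftrightarrow$(ii), and Lemma~\ref{lem:blocks} gives (iv)$\Rightarrow$(ii). Clearly (iii) implies (iv).

Assume (ii) and let $\mu$ be reduced. By \eqref{eq:symbol} and \eqref{eq:bernstein} with $t=(1,\dots,1)$ we have $D_1(R)\lesssim R^{a+d/2}$. Since $D_2(R)\lesssim R^a$, \eqref{eq:interp} yields $D_p(R)\lesssim R^{a+\theta_pd/2}$. This proves (iii), the last assertion, and $\beta_1\le\alpha+d/2$.

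Next, put $r=2/(C_0R)$ and
\[
g(u)=\int_{|x|>r}(1-e^{iu\cdot x})\nu(\d x)+\chi_{2R}(u)\int_{|x|\le r}(1-e^{iu\cdot x})\nu(\d x).
\]
Then $\chi_R/\phi=\chi_Re^g$. By \eqref{eq:shift} and \eqref{eq:mass},
\[
\|g\|_A\le\int\min(2,C_0R|x|)\,\nu(\d x)\le(2\kappa+o(1))\log R.
\]
As $\|e^g\|_A\le e^{\|g\|_A}$, we obtain $\beta_1\le2\kappa$. The stated bounds now follow from $\beta_p\le(1-\theta_p)\alpha+\theta_p\beta_1$ and $\kappa\le\alpha$.
\end{proof}

\section{Sharpness of the loss}

We study the worst loss compatible with a given decay,
\[
W_p(a):=\sup\{\beta_p(\mu):\mu\text{ an IDD on }\R^d\text{ with }\alpha(\mu)\le a\},\qquad a>0.
\]
Three preparations are needed. The first compares different values of $p$.

\begin{lem}\label{lem:compare}
If $\alpha<\infty$ and $1\le p\le2$, then $\beta_1\le\beta_p+d(1-1/p)$.
\end{lem}

\begin{proof}
Let $\mu$ be reduced and $K=\F^{-1}[\chi_R/\phi]$. From $K=K*\F^{-1}\chi_{2R}$ we get $\|K\|_p\lesssim D_p(R)R^{d(1-1/p)}$. Integration by parts and \eqref{eq:symbol} give $|K(x)|\le C_nR^{\alpha+1+d}|x|^{-n}$ for every $n$. For fixed $\eps>0$ the integral of $|K|$ over $\{|x|>R^\eps\}$ is therefore bounded in $R$. H\"older's inequality on the remaining cube gives $D_1(R)=\|K\|_1\lesssim R^{\eps d}\|K\|_p+1$.
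\end{proof}

For a probability measure $\rho$ the trivial bound on $\|e^{-\lambda\F\rho}\|_{M_p}$ is $e^\lambda$. The second preparation improves the exponent by a relative amount of order $(p-1)\log\frac1{p-1}$ when $\Re\F\rho\ge0$. For $p$ close to one, this gain outweighs the linear cost in Lemma~\ref{lem:compare}.

\begin{prop}\label{prop:exp}
Let $\rho$ be a probability measure on $\R^d$ with $\Re\F\rho\ge0$. If $0<\tau\le1/256$ and $1/p=1-\tau/2$, then
\[
\|e^{-\lambda\F\rho}\|_{M_p}\le\exp\big(\lambda(256\tau)^\tau\big),\qquad\lambda\ge0.
\]
\end{prop}

\begin{proof}
We claim that every real $f$ with $\|f\|_p=1$ satisfies
\begin{equation}\label{eq:range}
-\int(\rho*f)|f|^{p-1}\sgn f\le(256\tau)^\tau.
\end{equation}
Given this, real solutions of $\partial_tf_t=-\rho*f_t$ obey $\partial_t\|f_t\|_p^p\le p(256\tau)^\tau\|f_t\|_p^p$. Gronwall's lemma then proves the proposition, since a real operator has the same norm on real and on complex $L^p$.

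For sets of finite Lebesgue measure put $Q(E,F)=\int\one_E\,(\rho*\one_F)\ge0$. By Plancherel's identity, $\int g\,(\rho*g)\ge0$ for real $g\in L^2$. Taking $g=\one_E-t\one_F$ and optimizing in $t$ gives
\begin{equation}\label{eq:cs}
Q(E,F)\le2\sqrt{Q(E,E)Q(F,F)}.
\end{equation}
For $k\in\Z$ and $\sigma\in\{-1,1\}$ define
\[
E_k^\sigma=\{\sigma f>0,\ 4^k\le|f|^p<4^{k+1}\},\qquad q_k^\sigma=4^kQ(E_k^\sigma,E_k^\sigma),\qquad\eta=\sum_{k,\sigma}q_k^\sigma\le1.
\]
Under the probability measure $\P(\d x,\d y)=|f(x-y)|^p\,\d x\,\rho(\d y)$ consider
\[
V=|f(x)/f(x-y)|^{p/2},\qquad S=\sgn\big(f(x)f(x-y)\big).
\]
Since $p\tau/2=p-1$, the left side of \eqref{eq:range} equals $-\E[SV^\tau]$.

For $l\in\Z$ let $\Omega_l$ be the event that $x-y\in E_k^\sigma$ and $x\in E_{k+l}^{\sigma'}$ for some $k,\sigma,\sigma'$. By \eqref{eq:cs},
\[
\P(\Omega_l)\le\sum_{k,\sigma,\sigma'}4^{k+1}Q(E_{k+l}^{\sigma'},E_k^\sigma)\le8\cdot2^{-l}\sum_{k,\sigma,\sigma'}\sqrt{q_{k+l}^{\sigma'}q_k^\sigma}\le16\eta\,2^{-l}.
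\]
These events cover $\{V>0\}$, and $V<2^{l+1}$ on $\Omega_l$. Hence $\P(V>t)\le64\eta/t$ for all $t>0$, and
\[
\E V^\tau\le\frac{(64\eta)^\tau}{1-\tau}\le(256\eta)^\tau=(256\tau)^\tau(\eta/\tau)^\tau\le(256\tau)^\tau+\eta.
\]
The last step uses $(\eta/\tau)^\tau\le1+\eta$ and $256\tau\le1$. Finally, with probability at least $\eta$ the points $x$ and $x-y$ lie in the same set $E_k^\sigma$. On this event $S=1$ and $V^\tau\ge1/2$. Therefore $-\E[SV^\tau]\le\E V^\tau-\eta$, which proves \eqref{eq:range}.
\end{proof}

The third preparation turns examples on finite groups into IDDs on $\R^d$. The \emph{exponent} of a finite positive measure $\rho$ on $\Z_N=\Z/N\Z$ is the function $\Psi(k)=\sum_x(1-e^{2\pi ikx/N})\rho(x)$.

\begin{prop}\label{prop:transfer}
Let $a,b>0$, and let $N_j\ge2$ be integers with $N_j\to\infty$ and $\log N_j=O(\log j)$. Suppose that there are positive measures $\rho_j$ on $\Z_{N_j}$ whose exponents satisfy
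\[
\max\Re\Psi_j\le a\log N_j,\qquad\|e^{\Psi_j}\|_A\gtrsim N_j^b,\qquad j\ge1.
\]
Then there is an IDD on $\R^d$ with $|\phi(u)|\gtrsim(1+|u|)^{-ad}$ and $\beta_1\ge bd$.
\end{prop}

\begin{proof}
Passing to the $d$-fold product measure raises $D_1(R)$ to the power $d$, so it suffices to treat $d=1$. We may assume $\rho_j(0)=0$. The mass $\lambda_j$ of $\rho_j$ is then the average of $\Psi_j$, whence $\lambda_j\le a\log N_j$.

\emph{Step 1: Lifting to $\Z$.} Put $\tilde\rho_j(x)=(1-|x|/N_j)_+\,\rho_j(x\bmod N_j)$ for $x\in\Z$, and $\tilde\Psi_j(t)=\sum_x(1-e^{itx})\tilde\rho_j(x)$. The image of $\tilde\rho_j$ modulo $N_j$ is $\rho_j$. With the Fej\'er kernel $F(t)=\sum_x(1-|x|/N_j)_+e^{itx}\ge0$, Fourier inversion gives
\[
\tilde\Psi_j(t)=\sum_{k\in\Z_{N_j}}N_j^{-1}F(t-2\pi k/N_j)\Psi_j(k).
\]
This is a convex combination, so $\Re\tilde\Psi_j\le a\log N_j$ on $\R$.

The function $e^{\tilde\Psi_j}$ is the Fourier transform of $c_j=e^{\lambda_j}\sum_n(-\tilde\rho_j)^{*n}/n!$. We have $\|c_j\|_1\ge1$, and reduction modulo $N_j$ shows $\|c_j\|_1\gtrsim N_j^b$. With $G_j=\lceil4a\log N_j\rceil+2$,
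\begin{equation}\label{eq:tail}
\sum_{|x|\ge G_jN_j}|c_j(x)|\le e^{\lambda_j}\sum_{n\ge G_j}\frac{\lambda_j^n}{n!}\le e^{(1+e)\lambda_j-G_j}<\frac14.
\end{equation}

\emph{Step 2: Decay of $\phi$.} Set $h_0=1$ and $h_j=h_{j-1}/(2G_jN_j)$. Let $\nu_j$ be the image of $\tilde\rho_j$ under $x\mapsto h_jx$. As $n\to\infty$,
\begin{equation}\label{eq:rest}
\sum_{j>n}\int|x|\,\nu_j(\d x)\le a\sum_{j>n}h_{j-1}\log N_j=O(h_n\log n).
\end{equation}
Thus $\nu=\sum_j\nu_j$ defines a reduced IDD with $\psi(u)=\sum_j\tilde\Psi_j(h_ju)$. Write $S_n=\sum_{j\le n}\log N_j$. Then
\[
S_n/n\to\infty,\qquad S_n+n\log2\le\log(1/h_n)=(1+o(1))S_n.
\]
For $1/h_{n-1}\le|u|\le1/h_n$, Step~1 and \eqref{eq:rest} give
\[
\Re\psi(u)\le aS_n+O(\log n)=aS_{n-1}+O(\log n)\le a\log|u|+O(1).
\]

\emph{Step 3: The loss.} The function $m_n=\prod_{j\le n}e^{\tilde\Psi_j(h_j\cdot)}$ is the Fourier transform of a measure $\sigma_n$ on $h_n\Z$. By \eqref{eq:tail}, the measure belonging to the $n$th factor has variation less than $1/4$ outside $(-h_{n-1}/2,h_{n-1}/2)$. The translates of this interval by $h_{n-1}\Z$ are disjoint. Consequently
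\[
\|m_n\|_A\ge\|m_{n-1}\|_A\big(\|c_n\|_1-\tfrac12\big)\ge\tfrac12\|m_{n-1}\|_A\|c_n\|_1,
\]
and $\log\|m_n\|_A\ge bS_n-O(n)$.

Let $R=2\pi/h_n$ and $g(x)=\sinc^2(\pi x/h_n)$. The spectrum of $g$ lies in $[-R,R]$, so
\[
\sigma_n(\{x\})=(\sigma_n*g)(x)=\big(\F^{-1}[\chi_Rm_n]*g\big)(x),\qquad x\in h_n\Z.
\]
The translates of $g$ by $h_n\Z$ sum to one, and hence $\|m_n\|_A\le\|\chi_Rm_n\|_A$. By \eqref{eq:shift} and \eqref{eq:rest},
\[
\|\chi_Rm_n\|_A\le D_1(R)\exp\Big\|\chi_{2R}\sum_{j>n}\tilde\Psi_j(h_j\cdot)\Big\|_A\le D_1(R)e^{O(\log n)}.
\]
So $\log D_1(R)\ge(b-o(1))\log R$ along this sequence of radii.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] For every $a\ge8d$ there is an IDD on $\R^d$ with $|\phi(u)|\gtrsim(1+|u|)^{-a}$, $\alpha=a$ and $\beta_p=a+\theta_pd/2$ for all $p\in[1,\infty]$. In particular,
\[
W_p(a)=a+d\,\Big|\frac1p-\frac12\Big|,\qquad a\ge8d.
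\]
\item[(b)] For all $a>0$ and $p\in[1,\infty]$,
\[
\tfrac1{32}\theta_p\min(a,d/2)\le W_p(a)-a\le\theta_p\min(a,d/2).
\]
\item[(c)] For $p\in\{1,\infty\}$ and $0<a\le d/2$,
\[
\frac a{2000}\,e^{-d/(2a)}\le2a-W_p(a)\le12\sqrt{ad}\,e^{-d/(2a)}.
\]
The first inequality holds for all $a>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $a_1=a/d$. In both constructions below, $P$ runs through all sufficiently large primes, so the growth condition of Proposition~\ref{prop:transfer} is met. The points $x_1,\dots,x_m$ are independent and uniform on $\Z_P$.

\emph{Part (a).} Let $m=\lfloor a_1\log(2P)\rfloor\ge8\log P$. On $\Z_2\times\Z_P\cong\Z_{2P}$ take
\[
\rho=\frac14\sum_{l=1}^m\big(\delta_{(1,0)}+\delta_{(0,x_l)}+\delta_{(1,-x_l)}\big).
\]
Its exponent is
\[
\Psi(0,k)=\frac12\sum_l\Big(1-\cos\frac{2\pi kx_l}P\Big),\qquad\Psi(1,k)=m-\frac i2\sum_l\sin\frac{2\pi kx_l}P.
\]
Thus $\max\Re\Psi=m$, and the maximum is attained on a whole coset, on which the phase is random. Let $w$ be the real function on $\Z_P$ with Fourier transform $e^{\Psi(1,\cdot)-m}$. Then $\|w\|_2=1$. If $c$ has Fourier transform $e^\Psi$, then $e^mw=c(0,\cdot)-c(1,\cdot)$, so $\|e^\Psi\|_A\ge e^m\|w\|_1$.

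By independence and the oddness of the sine,
\[
\E\|w\|_4^4=P^{-3}\sum_{k_1+\dots+k_4=0}(\E\cos Z)^m,\qquad Z=\frac12\sum_{r=1}^4\sin\frac{2\pi k_rx_1}P.
\]
For $1\le k<P/2$ let $n_k=\#\{r:k_r=k\}-\#\{r:k_r=-k\}$. Then $\E Z^2=\frac18\sum_kn_k^2$ and $\sum_kkn_k\equiv0$ modulo $P$. If all $n_k$ vanish, the quadruple splits into two pairs with sum zero. There are at most $3P^2$ such quadruples. For all others the congruence excludes $\sum_kn_k^2\in\{1,2\}$, so $\E Z^2\ge3/8$. Since $|Z|\le2$ and $-\frac12\le\cos z\le1-z^2/3$ on $[-2,2]$, we then have $|\E\cos Z|\le7/8$. It follows that
\[
\E\|w\|_4^4\le3/P+(7/8)^m\le4/P.
\]
For some choice of the points, H\"older's inequality now gives $\|w\|_1\ge\|w\|_2^3\|w\|_4^{-2}\ge\sqrt P/2$. Hence $\|e^\Psi\|_A\gtrsim(2P)^{a_1+1/2}$.

Proposition~\ref{prop:transfer} provides an IDD with $|\phi(u)|\gtrsim(1+|u|)^{-a}$ and $\beta_1\ge a+d/2$. Lemma~\ref{lem:compare} and duality give $\beta_p\ge a+\theta_pd/2$ for all $p$, and Theorem~\ref{thm:main} gives equality. In particular $\alpha=\beta_2=a$.

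\emph{Part (b).} Only the lower bound for $a<8d$ remains. Let $n=\lceil8d/a\rceil\le16d/a$, and let $e^{-\psi}$ be the example from (a) with decay exponent $na$. The IDD with characteristic function $e^{-\psi/n}$ has $\alpha=a$. Since $\chi_Re^\psi=\chi_R(\chi_{2R}e^{\psi/n})^n$, it satisfies
\[
\beta_p\ge a+\theta_pd/(2n)\ge a+\theta_pa/32.
\]

\emph{Part (c), first inequality.} Let $\mu$ be reduced with $\alpha\le a$, and fix $a'>a$. We modify $\psi$ so that its real part is bounded on all of $\R^d$. Choose a probability measure $\pi$ with finite first moment such that $\F\pi$ is nonnegative and supported in $[-1,1]^d$. For example, $\F\pi$ can be the normalized convolution square of a smooth, even, nonnegative bump. Put
\[
R'=R\log^2R,\qquad\lambda=a'\log R,\qquad v=\F\pi(\cdot/R').
\]
Let $\nu'$ be the restriction of $\nu$ to $\{|x|>1/R'\}$, let $\lambda'$ be its mass, and set
\[
\tilde\psi=\lambda'-v\F\nu'=(1-v)\lambda'+v(\lambda'-\F\nu').
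\]
For large $R$ we have $\lambda'\le\lambda$, because $\kappa\le\alpha$. Also $\Re(\lambda'-\F\nu')\le\Re\psi\le\lambda$ on $\supp v$. Hence $\Re\tilde\psi\le\lambda$ everywhere. Thus $\tilde\psi=\lambda(1-\F\rho)$, where $\F\rho=(v\F\nu'+\lambda-\lambda')/\lambda$ defines a probability measure with $\Re\F\rho\ge0$.

By \eqref{eq:shift} and \eqref{eq:mass},
\[
\|\chi_{2R}(\psi-\tilde\psi)\|_A\lesssim R\int_{|x|\le1/R'}|x|\,\nu(\d x)+\frac{\lambda'R}{R'}\lesssim\frac1{\log R}.
\]
Therefore $D_r(R)\lesssim e^\lambda\|e^{-\lambda\F\rho}\|_{M_r}$ for every $r\in[1,\infty]$. We apply Proposition~\ref{prop:exp} and Lemma~\ref{lem:compare} with $1/r=1-\tau/2$ and let $a'\downarrow a$. This gives
\[
\beta_1\le a+a(256\tau)^\tau+d\tau/2,\qquad0<\tau\le1/256.
\]
Choose $\ell=d/(2a)+2$ and $\tau=e^{-\ell}/256$. As $\ell^2\tau\le2$, we have $(256\tau)^\tau=e^{-\ell\tau}\le1-(\ell-1)\tau$. So $\beta_1\le2a-a\tau$, and it remains to note that $256e^2<2000$.

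\emph{Part (c), second inequality.} Put $b=a_1-6\sqrt{a_1}e^{-1/(2a_1)}$. We must show $W_1(a)\ge2bd$, so we may assume $b>0$. Let
\[
K=e^{1/b-2}\ge1,\qquad\lambda=b\log P,\qquad m=\lceil K\lambda\rceil,\qquad\rho=\frac\lambda m\sum_{l=1}^m\delta_{x_l}\quad\text{on }\Z_P.
\]
For $k\ne0$, Hoeffding's inequality shows that $m^{-1}\sum_l\cos(2\pi kx_l/P)<-2/\sqrt{Kb}$ has probability at most $P^{-2}$. Hence, with probability tending to one,
\[
\max\Re\Psi\le\big(b+2e\sqrt b\,e^{-1/(2b)}\big)\log P\le a_1\log P.
\]

Let $\Pi$ be the law of $m$ independent Poisson variables with mean $\lambda/m$. Then $e^\Psi$ is the Fourier transform of
\[
e^{2\lambda}\sum_{\bn\in\N_0^m}(-1)^{n_1+\dots+n_m}\,\Pi(\bn)\,\delta_{n_1x_1+\dots+n_mx_m}.
\]
We show that this sum has little cancellation. Let $n_*=\lfloor\lambda+\lambda^{2/3}\rfloor$ and $\mathcal T=\{\bn:\sum_ln_l\le n_*\}$. Then $\Pi(\mathcal T)\to1$ and
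\[
\#\mathcal T=\binom{m+n_*}{n_*}\le\big(e(1+m/n_*)\big)^{n_*}=P^{b\log(e(1+K))+o(1)}=o(P),
\]
because $e(1+K)\le2e^{1/b-1}<e^{1/b}$. Two distinct elements of $\mathcal T$ give the same point of $\Z_P$ with probability $1/P$. Let $\mathcal T'$ consist of those elements of $\mathcal T$ which share their point with no other element of $\mathcal T$. Then $\E\,\Pi(\mathcal T\setminus\mathcal T')\le\#\mathcal T/P\to0$. So, with probability tending to one,
\[
\|e^\Psi\|_A\ge e^{2\lambda}\big(2\Pi(\mathcal T')-1\big)\ge\tfrac12P^{2b}.
\]
Proposition~\ref{prop:transfer} completes the proof.
\end{proof}

\section{Ordinary smooth distributions and their factors}

We finally show that an excess loss requires large oscillations of the modulus of $\phi$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\begin{assumption}\label{ass:slow}
We have $\Sigma=0$, and $\nu\le\nu_*$ in a neighborhood of the origin. Here $\nu_*$ is the L\'evy measure of an IDD with finite decay exponent whose characteristic function $\phi_*$ satisfies
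\[
\omega(R):=\sup\Big\{\Big|\log\frac{|\phi_*(u+te_k)|}{|\phi_*(u)|}\Big|:|u|\le R,\ 1\le k\le d,\ |t|\le\frac{|u_k|}2\Big\}=o(\log R).
\]
\end{assumption}

\begin{thm}\label{thm:exact}
Under Assumption~\ref{ass:slow}, $\beta_p=\alpha<\infty$ for all $p\in[1,\infty]$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:decay}, $\alpha<\infty$, and we may assume that $\mu$ is reduced and $\nu\le\nu_*$. Let $R$ be large, $L=\log R$ and $H=\sup_{|u|\le R}|\phi(u)|^{-1}$. By \eqref{eq:mass} there is a constant $K\ge1$ with $\int\min(1,R|x|)\nu_*(\d x)\le KL$. Fix $M\in\N$. We will prove
\begin{equation}\label{eq:goal}
D_1(R/2)\lesssim L^dHR^{(d+2)/M},
\end{equation}
where from now on constants may depend on $M$ but not on $R$. Since $M$ is arbitrary, this gives $\beta_p\le\beta_1\le\alpha$.

Put $Q=R^{1/M}$, $\eta=\frac12(KM)^{-M}$ and $\eta_0=\eta(M+1)^{-d}$. Partition $[0,1]$ into $I_m=(Q^{-m},Q^{1-m}]$, $1\le m\le M$, and $I_{M+1}=[0,1/R]$. For $\bmm\in\{1,\dots,M+1\}^d$ let $\nu_\bmm$ be the restriction of $\nu$ to $\{x:|x_k|\in I_{m_k}\text{ for all }k\}$. Let $\mathcal M$ be the set of all indices other than $(M+1,\dots,M+1)$. The measures $\nu_\bmm$, $\bmm\in\mathcal M$, have total mass $\bar\nu(1/R)\le KL$.

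\emph{Step 1: The large values of $\F\nu_\bmm$.} For $\bmm\in\mathcal M$ define
\[
\Lambda_\bmm=\{|u|\le R:|\F\nu_\bmm(u)|>\eta_0L\},\qquad B_\bmm=\prod_k[-4Q^{m_k},4Q^{m_k}].
\]
We claim that at most $4^{d+1}K^2/\eta_0^2$ translates of $B_\bmm$ are needed to cover $\Lambda_\bmm$. Consider the weight
\[
w(x)=\prod_{k:m_k\le M}\big(1-\sinc(2Q^{m_k}x_k)\big).
\]
It satisfies $0\le w\le2^d\min(1,R|x|)$ and $\nu_\bmm\le2^dw\nu_*$. Let $\mathcal A_k$ denote averaging over the translations by $te_k$ with $|t|\le2Q^{m_k}$. Then
\[
\Phi(u):=\int\cos(u\cdot x)w(x)\nu_*(\d x)=\Big(\prod_{k:m_k\le M}(1-\mathcal A_k)\Big)\log|\phi_*|(u).
\]
If $|u|\le2R$ and $u\notin B_\bmm$, then $|u_k|>4Q^{m_k}$ for some $k$, and necessarily $m_k\le M$. Applying this factor $1-\mathcal A_k$ first, we find $|\Phi(u)|\le2^d\omega(4R)$. Moreover $\Phi(0)\le2^dKL$.

Take $u_1,\dots,u_n\in\Lambda_\bmm$ with $u_l-u_{l'}\notin B_\bmm$ for $l\ne l'$. Choose unimodular $c_l$ with $c_l\F\nu_\bmm(u_l)>0$ and put $f(x)=\sum_lc_le^{iu_l\cdot x}$. By the Cauchy--Schwarz inequality,
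\begin{align*}
(n\eta_0L)^2&\le\Big|\int f\,\d\nu_\bmm\Big|^2\le2^dKL\int\big(|f(x)|^2+|f(-x)|^2\big)w(x)\nu_*(\d x)\\
&=2^{d+1}KL\sum_{l,l'}c_l\overline{c_{l'}}\,\Phi(u_l-u_{l'})\le2\cdot4^dKL\big(nKL+n^2\omega(4R)\big).
\end{align*}
Since $\omega(4R)=o(L)$, we get $n\le4^{d+1}K^2/\eta_0^2$ for large $R$. A maximal family $(u_l)$ gives the required cover.

Let $\chi_l$ be the function $\chi$ rescaled and translated so that the cube $[-1,1]^d$ becomes $u_l+B_\bmm$, and put $P_\bmm=1-\prod_l(1-\chi_l)$. This function equals one on $\Lambda_\bmm$ and is supported in boundedly many translates of $2B_\bmm$. It satisfies
\[
\|P_\bmm\|_A\lesssim1,\qquad|\partial^{\bj}P_\bmm|\lesssim\prod_kQ^{-m_kj_k},\qquad\bj\in\{0,1\}^d.
\]

\emph{Step 2: Localization.} For $S\subseteq\mathcal M$ define
\[
U=\chi_{R/2}\prod_{\bmm\in S}P_\bmm,\qquad V=\prod_{\bmm\in\mathcal M\setminus S}(1-P_\bmm),\qquad h=\sum_{\bmm\in\mathcal M\setminus S}\F\nu_\bmm,\qquad g=\psi+h.
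\]
The products $UV$ sum over $S$ to $\chi_{R/2}$, so it suffices to bound $\|UVe^\psi\|_A$ for each $S$. On $\supp(UV)$ we have $|h|\le\eta L$ and hence $\Re g\le\log H+\eta L$. Fix a smooth function $\Theta$ which equals one on $(-\infty,0]$ and zero on $[1,\infty)$. Then
\[
UVe^\psi=FVe^{-h},\qquad F:=U\,\Theta(\Re g-\log H-\eta L)\,e^g.
\]

Let $n_k=\min(\{m_k:\bmm\in S\}\cup\{M+1\})$ and $t_k=Q^{1-n_k}\in[1/R,1]$. Up to an additive constant, $g$ is the integral of $1-e^{iu\cdot x}$ against $\nu_{(M+1,\dots,M+1)}+\sum_{\bmm\in S}\nu_\bmm$. All these jumps satisfy $|x_k|\le t_k$ for every $k$. For $0\ne\bj\in\{0,1\}^d$ they thus obey $|x^{\bj}|\le t^{\bj}\min(1,R|x|)$, and so $|\partial^{\bj}g|\le KLt^{\bj}$. The chain and product rules give
\[
|\partial^{\bj}F|\lesssim Et^{\bj},\qquad\bj\in\{0,1\}^d,\qquad\text{where }E:=L^dHR^\eta.
\]
The projection of $\supp F$ to the $k$th axis has measure $\lesssim Q^{n_k}=Q/t_k$. Hence \eqref{eq:bernstein} yields $\|F\|_A\lesssim EQ^{d/2}$.

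\emph{Step 3: The factor $e^{-h}$.} We estimate the terms of its power series in two ways, uniformly in $n\ge0$. First, $\|V\|_A\lesssim1$ and $\|h\|_A\le KL$ give
\[
\|FVh^n\|_A\lesssim EQ^{d/2}(KL)^n.
\]
Second, $|\partial^{\bj}h|\le KL$ everywhere and $|h|\le\eta L$ on $\supp(FV)$. Therefore
\[
|\partial^{\bj}(FVh^n)|\lesssim E(1+n)^d(\eta L)^n\lesssim E(2\eta L)^n,\qquad\bj\in\{0,1\}^d,
\]
and \eqref{eq:bernstein} with $t=(1,\dots,1)$ gives
\[
\|FVh^n\|_A\lesssim ER^{d/2}(2\eta L)^n.
\]
Take the geometric mean of the two bounds with weights $1-1/M$ and $1/M$. Since $K(2\eta)^{1/M}=1/M$, we obtain $\|FVh^n\|_A\lesssim EQ^d(L/M)^n$. Summation gives $\|FVe^{-h}\|_A\lesssim EQ^{d+1}$. As $\eta\le1/M$, this proves \eqref{eq:goal}.
\end{proof}

\begin{cor}\label{cor:exact}
An IDD on $\R^d$ has $\beta_p=\alpha<\infty$ for all $p\in[1,\infty]$ in each of the following cases:
\begin{enumerate}
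\item[(a)] there are $a_0,\dots,a_d\ge0$ with $|\phi(u)|=|u|^{-a_0+o(1)}\prod_{k=1}^d(1+|u_k|)^{-a_k}$ as $|u|\to\infty$;
\item[(b)] $\Sigma=0$ and $\nu(\d x)\le C|x|^{-d}\d x$ near the origin.
\end{enumerate}
In particular, under the assumption and the equivalent conditions of \citet[Thm.~5]{Trabs}, $\beta_p=k_s(0+)$ for all $p$.
\end{cor}

\begin{proof}
In case (a), Assumption~\ref{ass:slow} holds with $\phi_*=\phi$. In case (b), take $\nu_*(\d x)=C'\|x\|_2^{-d}\d x$ on the Euclidean unit ball. Polar coordinates show $-\log|\phi_*(u)|=c\log(1+|u|)+O(1)$ for some $c>0$, so $\omega$ is bounded. In the last setting $k_s$ is bounded, so (b) applies, and $\alpha=k_s(0+)$ by \citet[Prop.~1]{Trabs}.
\end{proof}

In general the corollary cannot be strengthened to boundedness with the loss $b=\alpha$ itself.

\begin{example*}
Let $d=1$, $R_n=2^{8^n}$ and $J_n=[R_n^{-1/2},R_n^{-1/4}]$ for $n\ge1$. Let $v$ be the odd function with $v(x)=\sum_n\sin(R_nx)\one_{J_n}(x)$ for $x>0$. Consider the reduced IDD with $\nu(\d x)=(1+v(x))|x|^{-1}\d x$ on $[-1,1]$. Here $k_s\equiv2$ on $(0,1)$ and $|\phi(u)|\sim c|u|^{-2}$, while
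\[
\Im\psi(u)=-2\sum_l\int_{J_l}\sin(ux)\sin(R_lx)\frac{\d x}x.
\]
Put $u_n=R_n+R_n^{3/8}y$ with $y\ne0$ fixed. At $u=u_n$ the terms with $l>n$ contribute $O(R_nR_{n+1}^{-1/4})$. By integration by parts, those with $l<n$ contribute $O(nR_{n-1}^{1/2}/R_n)$. Both bounds tend to zero, and so
\[
\Im\psi(u_n)=-\int_{|y|R_n^{-1/8}}^{|y|R_n^{1/8}}\frac{\cos x}x\,\d x+o(1)=\log|y|+c_n+o(1),
\]
with $c_n$ independent of $y$.

Suppose that $D_1(R)\lesssim R^2$. Then the functions $y\mapsto e^{-ic_n}R_n^{-2}(\chi_{2R_n}/\phi)(u_n)$ are bounded in $A$ and converge to $c^{-1}|y|^i$ for $y\ne0$. By weak$^*$ compactness, $|y|^i$ would agree almost everywhere with a continuous function on $\R$, which is impossible. By Lemma~\ref{lem:blocks}, the map \eqref{eq:fmp} is unbounded for $b=2$ and $p\in\{1,\infty\}$, although it is bounded for every $b>2$.

The Mihlin condition of order two therefore fails for this law. Its verification in \citet{Trabs} uses bounded variation of $x\nu$ itself, whereas the assumption there concerns only the symmetrization. Theorem~\ref{thm:main} covers that theorem in its stated generality.
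\end{example*}

\end{document}
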